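# LOCALLY PRIVATE OVERPARAMETERIZED LINEAR REGRESSION IN ONE, TWO AND THREE ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider sub-Gaussian linear regression with $N$ examples, a bounded parameter, and an unknown covariance whose eigenvalues are at most $i^{-r}$ for a known $r>1$. DP-FTRL has a dimension-free excess risk guarantee of $\widetilde O(n^{-\frac{r}{2r+1}})$, where $n=N\epsilon^2$. We determine how far this rate can be improved without a trusted curator. Under pure local differential privacy with $\epsilon\le1$ and no public data, the minimax risk is, up to logarithmic factors,
$$n^{-\frac{r}{2r+1}}\ \text{ in one round},\qquad n^{-\frac{r(3r-1)}{(4r-1)(r+1)}}\ \text{ in two rounds},\qquad n^{-\frac{r}{r+2}}\ \text{ in three or more}.$$
We also find the rate for every number of unlabeled public examples. With $k_*=n^{1/(r+2)}$, reaching the last rate takes $\widetilde\Theta(k_*)$ public examples in one round, $\widetilde\Theta(\sqrt{k_*})$ in two, and none in three. The upper bounds use one bit per user. The lower bounds hold for Gaussian data and arbitrary messages. The main step is the two-round lower bound, which rests on a nuclear-norm inequality for the posterior left by the first round.

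## 1 INTRODUCTION

Privacy noise usually costs more as a model grows. In linear regression this cost can be independent of the dimension, provided that the features have a decaying spectrum. The cost then depends on how well the noise is aligned with the feature covariance. That covariance is unknown, so it must be learned from public data or from the private examples.

We study the model $y=\langle w^*,x\rangle+\zeta$ with $H=\mathbb E[xx^\top]$, and measure an estimate $\widehat w$ by its excess squared loss
$$\|\widehat w-w^*\|_H^2=(\widehat w-w^*)^\top H(\widehat w-w^*).\tag{1.1}$$
Our starting point is *Private Overparameterized Linear Regression without Suffering in High Dimensions*, cited below as [POLR]. It analyzes DP-FTRL with a general noise covariance. For isotropic noise and $\epsilon\le 1$, its Corollary 4.4 gives risk $\widetilde O((N\epsilon^2)^{-r/(2r+1)})$ for eigenvalues $i^{-r}$, and $\widetilde O((N\epsilon^2)^{-1/2})$ for eigenvalues $e^{-i}$. For fast decay it obtains better bounds by building the noise covariance from at least $N$ unlabeled public examples. It leaves open the choice of other covariances and the removal of public data.

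The two isotropic bounds depend on $N$ and $\epsilon$ only through $N\epsilon^2$. This is the effective sample size of the *local* model, where users randomize their own examples, although DP-FTRL assumes a trusted curator. In the local model, a noise covariance learned from private data can be used only in a later round. We therefore ask:

**Can the rates of [POLR] be reached without a curator, and how much can each round of interaction and each public example improve them?**

The difficult case is two rounds. In our hard instances, a hidden low-rank component masks the signal. The first round can learn a growing amount about this component, so its transcript cannot be treated as independent of it. The second round may use arbitrary nonlinear randomizers tailored to what was learned. We show that these randomizers still carry little information in most directions, even if they carry much more in a few.

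**Contributions.** The following results assume pure local privacy with $\epsilon\le1$, sub-Gaussian data, $\|w^*\|_2\le1$, and a known upper bound on the spectrum.

- For polynomial decay, we determine the minimax risk up to logarithms for every number of rounds and every number of unlabeled public examples (Corollary 4.5). Without public data, the isotropic rate of [POLR] is the one-round minimax rate, and two rounds are polynomially worse than three.
- We give a three-round protocol with risk $\widetilde O((N\epsilon^2)^{-r/(r+2)})$. It improves both polynomial-decay rates of [POLR] with neither a curator nor public data. Further rounds or unlabeled data gain at most logarithmic factors.
- For exponential decay without public data, we show that the exponents for one, two and three rounds are $1/2$, $3/4$ and $1$ (Corollary 4.6).

Our lower bounds do not apply to a trusted curator.

**Notation.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|\cdot\|_*$ for the nuclear norm. The positive constants $c,C$ may change between lines and depend only on the spectral bound. The relations $\lesssim$ and $\asymp$ hide such constants, while $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$. Throughout, $n=N\epsilon^2$ exceeds a sufficiently large constant. We abbreviate $K+tI$ to $K+t$.

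### 1.1 ADDITIONAL RELATED WORK

**Locally private regression.** Smith et al. (2017) solve least squares in one round by perturbing sufficient statistics. Zheng et al. (2017) combine one-round protocols with random projections and random features. Wang et al. (2019) use unlabeled public data in one round, with sample sizes polynomial in the dimension. Chen et al. (2025) characterize sequentially interactive regression under general designs up to polynomial factors in the dimension. They also give dimension-free bounds for bounded covariates. The exponent $r/(r+2)$ is the familiar locally private nonparametric exponent at smoothness $r/2$ (Duchi et al., 2018), and our proof of its lower bound is standard.

**Interaction.** Butucea et al. (2020) separate non-interactive from interactive estimation of a quadratic functional, and Dagan & Feldman (2019) do so for large-margin learning. Auddy et al. (2026) compare the two protocol classes in vertically federated regression. Joseph et al. (2019) obtain a round hierarchy from communication complexity. We know of no earlier work that determines the two-round rate for regression with a decaying spectrum.

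**Central privacy.** Lee et al. (2025) use Gaussian projections to obtain minimax rates for private kernel learning. Bombari et al. (2025) analyze private gradient descent in proportional dimension, including power-law spectra.

**Borrowed tools.** Our protocol combines the noise design of [POLR], recursive private preconditioning (Kamath et al., 2019), Gaussian sketching, and a variant of the randomizer of Duchi et al. (2018). Our lower bounds use the van Trees method (Gill & Levit, 1995) and the information contraction of local privacy (Duchi & Rogers, 2019; Barnes et al., 2020).

## 2 PROBLEM SETTING AND PRELIMINARIES

Fix a nonincreasing summable sequence $(\bar\lambda_i)$ with $0<\bar\lambda_1\le1$, and any dimension $d\ge N$.

**Assumption 2.1.** We have $x=H^{1/2}z\in\mathbb R^d$, where $z$ is centered and isotropic, and $\mathbb E\exp(\langle v,z\rangle^2/4)\le2$ for all unit $v$. The eigenvalues satisfy $\lambda_i(H)\le\bar\lambda_i$.

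**Assumption 2.2.** We have $\|w^*\|\le1$. The noise $\zeta$ is centered and independent of $x$, and $\mathbb E\exp(\zeta^2/8)\le2$.

Each of $N$ users holds an independent example. Everyone sees $M$ further independent feature vectors $\widetilde x_1,\dots,\widetilde x_M$ and shared random coins.

**Definition 2.3** (Local protocol). In each of $R$ rounds, the users simultaneously send messages, which may be empty. The law of a message depends on the sender's example, the public information, and all earlier messages. The protocol is *$\epsilon$-LDP* if, for each value of the public information, changing one private example changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. The output is computed from the transcript and the public information.

A user may speak in several rounds. We always take $0<\epsilon\le1$ and define
$$\mathfrak R_R(M)=\inf\ \sup\ \mathbb E\|\widehat w-w^*\|_H^2.$$
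The infimum is over $R$-round $\epsilon$-LDP protocols, and the supremum is over distributions satisfying Assumptions 2.1 and 2.2.

For $0<t\le1$, let
$$\mathsf v(t)=\sum_i\min\{\bar\lambda_i,t\},\qquad \mathsf d(t)=\mathsf v(t)/t.$$
The second quantity is the effective dimension of [POLR] at $t=1/(N\eta)$, where $\eta$ is their step size.

## 3 LOCALLY PRIVATE OVER-PARAMETERIZED LINEAR REGRESSION

### 3.1 LOCALLY PRIVATE ALGORITHM

---

**Algorithm 1:** Regression with a learned noise covariance

**Input:** Levels $1\ge t_0\ge\dots\ge t_R=\lambda>0$, and constants $C_0,C_1$.

1. Set $D=\lceil C_0\mathsf d(\lambda)\log n\rceil$. Draw a public $S\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/D)$ entries.
2. If $t_0=1$, set $\Sigma_0=I$. Otherwise set $\Sigma_0=t_0I+M^{-1}\sum_i S\widetilde x_i\widetilde x_i^\top S^\top$.
3. For $j=1,\dots,R$, with $\mathsf d_j=\mathsf d(t_{j-1})$:
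   - Each of $\lfloor N/R\rfloor$ new users computes $u=Sx$, $v=\Sigma_{j-1}^{-1/2}u$, and
   $$Z=v\,\big(v^\top/\sqrt{\mathsf d_j},\ u^\top,\ y\big)\in\mathbb R^{D\times(2D+1)}.$$
   - Algorithm 2, with threshold $C_1\sqrt{\mathsf d_j}\log n$, returns an estimate $(\widehat Z_1,\widehat Z_2,\widehat z_3)$ of the three blocks of $\mathbb EZ$.
   - Set $\Sigma_j=t_jI+\frac12\sqrt{\mathsf d_j}\,\Sigma_{j-1}^{1/2}(\widehat Z_1+\widehat Z_1^\top)\Sigma_{j-1}^{1/2}$. If it is not positive definite, stop and output $0$.
4. Using the estimates of round $R$, find
$$\widehat a\in\arg\min_{\|a\|\le2}\big\|\Sigma_R^{-1/2}\Sigma_{R-1}^{1/2}(\widehat Z_2a-\widehat z_3)\big\|.$$

**Output:** $\widehat w=S^\top\widehat a$.

---

### 3.2 DESIGN OF THE NOISE COVARIANCE

Let $K=SHS^\top$. The matrix $\Sigma_j$ approximates $K+t_j$ and shapes the noise of round $j+1$. The initial matrix is the public-data design of [POLR], applied after sketching. Each round lowers $t_j$ using private messages.

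The block $vu^\top$ is whitened on one side only. Its norm is of order $\sqrt{\mathsf d_j}$, compared with $\mathsf d_j$ for $vv^\top$. We use the smaller block in the normal equations, and the larger one only to update $\Sigma_j$.

## 4 MAIN RESULTS

**Theorem 4.1** (Privacy guarantee). Algorithm 1 is $\epsilon$-LDP, and each user sends at most one bit.

**Theorem 4.2** (Utility guarantee). Suppose Assumptions 2.1 and 2.2 hold and $R\le3$. There are constants $C_0,C_1,C_2$ such that the following holds with $\Lambda=C_2\log^3n$. If

- (a) $t_0=1$ or $M\ge\Lambda\,\mathsf d(t_0)$,
- (b) $nt_j^2\ge\Lambda\,\mathsf d(\lambda)\,\mathsf v(t_{j-1})^2$ for $1\le j<R$, and
- (c) $n\lambda^2\ge\Lambda\,\mathsf d(\lambda)\,\mathsf v(t_{R-1})$,

then Algorithm 1 satisfies $\mathbb E\|\widehat w-w^*\|_H^2\lesssim\lambda$.

*Table 1: Exponents $\alpha$ in the risk $N^{-\alpha}$ at constant $\epsilon$, ignoring logarithms. The first two rows are upper bounds. The last three are minimax rates.*

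| Method | Curator | Public examples | $\bar\lambda_i=i^{-r}$ | $\bar\lambda_i=e^{-i}$ |
|---|---|---|---|---|
| [POLR], isotropic noise | yes | $0$ | $\frac r{2r+1}$ | $1/2$ |
| [POLR], designed noise | yes | $\ge N$ | $\min\{\frac r{r+3},\frac{2r}{3r+1}\}$ | $2/3$ |
| One round | no | $0$ | $\frac r{2r+1}$ | $1/2$ |
| Two rounds | no | $0$ | $\frac{r(3r-1)}{(4r-1)(r+1)}$ | $3/4$ |
| Three or more rounds | no | $0$ | $\frac r{r+2}$ | $1$ |

### 4.1 LOWER BOUNDS

For $r>1$, put $m=\max\{1,M\}$ and $k_*=n^{1/(r+2)}$, and define
$$k_1=k_*\min\Big\{1,\frac m{k_*}\Big\}^{\frac{r-1}{2r+1}},\qquad k_2=k_*\min\Big\{1,\frac{m^2}{k_*}\Big\}^{\frac{(r-1)^2}{(4r-1)(r+1)}},\qquad k_R=k_*\quad(R\ge3).\tag{4.1}$$

**Theorem 4.3** (Polynomial decay). Let $\bar\lambda_i=i^{-r}$ with $r>1$. For all $M\ge0$ and $R\ge1$, we have $\mathfrak R_R(M)\gtrsim k_R^{-r}$.

**Theorem 4.4** (Exponential decay). Let $\bar\lambda_i=e^{-i}$. Then $\mathfrak R_1(0)\gtrsim n^{-1/2}$ and $\mathfrak R_2(0)\gtrsim n^{-3/4}$. For all $R$ and $M$, we have $\mathfrak R_R(M)\gtrsim n^{-1}$.

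These bounds lose no logarithmic factors, and their hard instances are Gaussian.

### 4.2 TRADE-OFFS BETWEEN ROUNDS AND PUBLIC DATA

**Corollary 4.5.** Let $\bar\lambda_i=i^{-r}$ with $r>1$. For all $M$ and $R$, we have $\mathfrak R_R(M)=\widetilde\Theta(k_R^{-r})$. Explicitly,
$$\begin{aligned}\mathfrak R_1(M)&=\widetilde\Theta\Big(n^{-\frac r{r+2}}+\big(n\,m^{r-1}\big)^{-\frac r{2r+1}}\Big),\\ \mathfrak R_2(M)&=\widetilde\Theta\Big(n^{-\frac r{r+2}}+\big(n^{3r-1}m^{2(r-1)^2}\big)^{-\frac r{(4r-1)(r+1)}}\Big),\\ \mathfrak R_R(M)&=\widetilde\Theta\big(n^{-\frac r{r+2}}\big)\qquad(R\ge3).\end{aligned}$$

One round therefore reaches the best rate with $\widetilde\Theta(k_*)$ public examples, and two rounds reach it with $\widetilde\Theta(\sqrt{k_*})$. Below these thresholds, the risk falls polynomially in $M$. Since $k_*<N^{1/3}$, both thresholds are far below the requirement $M\ge N$ in [POLR].

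**Corollary 4.6.** Let $\bar\lambda_i=e^{-i}$ and $M=0$. The minimax risks for one, two, and at least three rounds are $\widetilde\Theta(n^{-1/2})$, $\widetilde\Theta(n^{-3/4})$ and $\widetilde\Theta(n^{-1})$, respectively.

## 5 CONCLUSION AND FUTURE WORK

Under pure local privacy without public data, the isotropic rates of [POLR] are optimal for one round up to logarithms. A second and a third round each improve the exponent, and later rounds do not. For polynomial decay, we also determined how much public data replaces each missing round. We have not removed the logarithmic gaps, treated approximate privacy or $\epsilon>1$, or adapted to an unknown decay rate.

## REFERENCES

- [POLR] *Private Overparameterized Linear Regression without Suffering in High Dimensions.* Manuscript.
- Auddy, Cai, Chakraborty (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
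- Barnes, Chen, Özgür (2020). Fisher information under local differential privacy. *IEEE JSAIT*.
- Bombari, Luo, Seroussi, Mondelli (2025). High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
- Butucea, Rohde, Steinberger (2020). Interactive versus non-interactive locally differentially private estimation. arXiv:2003.04773.
- Chen, Dongarra (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*
- Chen, Li, Rakhlin, Simchi-Levi (2025). Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
- Dagan, Feldman (2019). Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.
- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Duchi, Rogers (2019). Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.
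- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Joseph, Mao, Roth (2019). Exponential separations in local differential privacy. arXiv:1907.00813.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- Koltchinskii, Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- Lee, Park, Ahn (2025). Optimal differentially private kernel learning with random projection. arXiv:2507.17544.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Smith, Thakurta, Upadhyay (2017). Is interaction necessary for distributed private learning? *IEEE S&P*.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wang, Hu, Zhang, Gaboardi, Xu (2019). Generalized linear models in non-interactive local differential privacy with public data. arXiv:1910.00482.
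- Zheng, Mou, Wang (2017). Collect at once, use effectively. arXiv:1706.03316.

## A ADDITIONAL ALGORITHMS

---

**Algorithm 2:** One-bit estimation of a matrix mean, with threshold $\psi$

1. User $i$ clips its matrix to $\bar Z_i=Z_i\min\{1,\psi/\|Z_i\|_F\}$.
2. The shared coins supply an independent standard Gaussian matrix $\Xi_i$ of the same shape.
3. The user sends $b_i\in\{\pm1\}$ with mean $\frac{\epsilon\|\bar Z_i\|_F}{3\psi}\operatorname{sign}\langle\Xi_i,\bar Z_i\rangle$.
4. The server returns the average of $\sqrt{\pi/2}\,(3\psi/\epsilon)\,b_i\Xi_i$.

---

Given $Z_i$, the $i$-th summand has mean $\bar Z_i$. Indeed, $\mathbb E[\Xi\operatorname{sign}\langle\Xi,A\rangle]=\sqrt{2/\pi}\,A/\|A\|_F$ for $A\neq0$.

## B PROOFS

### B.1 PROOF OF THE PRIVACY GUARANTEE

*Proof of Theorem 4.1.* Each user speaks at most once. Given the public information and the earlier messages, either value of the bit has probability in $[\frac12(1-\epsilon/3),\frac12(1+\epsilon/3)]$. For $\epsilon\le1$, the ratio of these endpoints is at most $1+\epsilon\le e^\epsilon$. ∎

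### B.2 PROOF OF THE UTILITY GUARANTEE

Here "with high probability" means with probability at least $1-Cn^{-2}$. We use three standard facts; see Koltchinskii & Lounici (2017) for the first and Vershynin (2018) for the others. In (F1) and (F2), $u$ is centered with covariance $A$ and satisfies $\|\langle u,v\rangle\|_{\psi_2}\lesssim\|v\|_A$ for all $v$.

- **(F1)** If $\|A\|\le1$, the empirical second moment of at least $C(\operatorname{tr}A+\log n)$ independent copies of $u$ is within $1/2$ of $A$ in operator norm, with high probability.
- **(F2)** The variable $\|u\|$ has sub-Gaussian norm at most $C\sqrt{\operatorname{tr}A}$.
- **(F3)** Let $Y_1,\dots,Y_s$ be independent $D\times(2D+1)$ matrices with $\|a^\top Y_ib\|_{\psi_2}\lesssim1$ for all unit $a,b$. Then $\|s^{-1}\sum_i(Y_i-\mathbb EY_i)\|\lesssim\sqrt{(D+\log n)/s}$ with high probability.

**Lemma B.1** (Sketch). With high probability, $K=SHS^\top$ satisfies $\operatorname{tr}K\le2\mathsf v(1)$, and $\operatorname{tr}(K(K+t_j)^{-1})\le3\mathsf d(t_j)$ for every $j$. Moreover, some $a_*$ satisfies
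$$\|S^\top a_*-w^*\|_H^2+\lambda\|a_*\|^2\le2\lambda.$$

*Proof of Theorem 4.2.* Condition on a sketch satisfying Lemma B.1, which is proved in B.5. We show inductively that, with high probability,
$$\frac{K+t_j}{2+2\mathsf v(1)}\preceq\Sigma_j\preceq2(K+t_j).\tag{B.1}$$
For $j=0$ and $t_0=1$, this follows from the trace bound. For $t_0<1$, apply (F1) to $(K+t_0)^{-1/2}S\widetilde x$ and use (a).

Assume (B.1) at $j-1$. By Lemma B.1 and (F2), the variables $\|v\|/\sqrt{\mathsf d_j}$, $\|u\|$ and $y$ have bounded sub-Gaussian norms. Hence $\mathbb P(\|Z\|_F>s)\le2\exp(-cs/\sqrt{\mathsf d_j})$. For large $C_1$, clipping changes the mean by at most $C\sqrt{\mathsf d_j}/n$.

Multiplying $\Xi_i$ by a sign does not change the absolute value of any linear functional. So (F3) applies to $b_i\Xi_i$ and gives
$$\|\widehat Z-\mathbb EZ\|\le\eta_j:=C\log n\,\sqrt{D\mathsf d_j/n}.\tag{B.2}$$
Since $K+t_{j-1}\preceq(t_{j-1}/t_j)(K+t_j)$,
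$$\pm(\Sigma_j-K-t_j)\preceq\sqrt{\mathsf d_j}\,\eta_j\Sigma_{j-1}\preceq C\log n\,\sqrt{\frac Dn}\;\frac{\mathsf v(t_{j-1})}{t_j}\,(K+t_j).$$
For $j<R$, condition (b) makes the last coefficient at most $1/2$. For $j=R$, condition (c) does so, because $\mathsf v(t_{R-1})\le\mathsf v(1)$. This proves (B.1).

Write $\|v\|_\circ=\|(K+\lambda)^{-1/2}v\|$, which is equivalent to $\|\Sigma_R^{-1/2}v\|$. By (B.1), (B.2) and (c), uniformly over $\|a\|\le2$,
$$\big\|\Sigma_{R-1}^{1/2}(\widehat Z_2a-\widehat z_3)-(Ka-SHw^*)\big\|_\circ^2\lesssim\frac{t_{R-1}}\lambda\,\eta_R^2\lesssim\lambda.$$
The vector $a_*$ is feasible. Since $\|(K+\lambda)^{-1/2}SH^{1/2}\|\le1$, it satisfies $\|Ka_*-SHw^*\|_\circ^2\le2\lambda$. Optimality of $\widehat a$ now yields $\|K(\widehat a-a_*)\|_\circ^2\lesssim\lambda$.

The inequality $K\preceq K(K+\lambda)^{-1}K+\lambda$ gives $\|S^\top(\widehat a-a_*)\|_H^2\lesssim\lambda$. With Lemma B.1, this bounds the loss by $C\lambda$ with high probability.

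The loss is always at most $8\operatorname{tr}K+2$, which has a bounded second moment. By Cauchy–Schwarz, the failure event contributes $O(1/n)$. Finally, (c) implies $\lambda\gtrsim1/n$. ∎

### B.3 PROOFS OF THE LOWER BOUNDS

#### B.3.1 The hard instances

We use the first $k$ coordinates and set the others to zero. Let $k\ge128$ be a multiple of $4$, and let $0<\lambda\le1$. There are at most three *blocks*, indexed by $b$. They have weights $\mu_b>0$ and widths satisfying
$$\max\{M,16\}\le p_0\le p_1\le p_2,\qquad\sum_b(p_b+M)\le k/4.$$

Draw independent standard Gaussian matrices $\widetilde G_b\in\mathbb R^{k\times(p_b+M)}$. Independently, draw the coordinates of $\theta\in\mathbb R^k$ from the density $\beta^{-1}\cos^2(\pi t/(2\beta))$ on $[-\beta,\beta]$, where $\beta^2=\lambda/k$. Then $\|\theta\|^2\le\lambda$, and the prior's Fisher information has trace $\pi^2k^2/\lambda$.

An example is
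$$x=\sqrt\lambda\,\xi+\sum_b\sqrt{\mu_b/k}\;\widetilde G_b\widetilde z_b,\qquad y=\langle\theta,\xi\rangle+\omega,$$
with fresh independent standard Gaussians $\xi,\widetilde z_b,\omega$. This is a Gaussian linear model with
$$H=\lambda I+\frac1k\sum_b\mu_b\widetilde G_b\widetilde G_b^\top,\qquad w^*=\sqrt\lambda\,H^{-1}\theta.\tag{B.3}$$
We have $\|w^*\|\le1$. The residual is independent of $x$ and has variance at most $2$, so Assumption 2.2 holds.

Let $\mathcal G$ be the event that $\|\widetilde G_b\|^2\le9k$ for all $b$. Its probability is at least $1-3e^{-k/2}$. On $\mathcal G$, Weyl's inequality gives
$$\lambda_i(H)\le\lambda+9\sum_{b:\ i\le6p_b}\mu_b\qquad(i\le k),\tag{B.4}$$
because the omitted blocks have total rank less than $i$. We will choose the parameters so that (B.4) implies Assumption 2.1.

**Public examples.** For each block, choose an orthogonal matrix $O_b$ whose last $M$ columns span a space containing the $M$ public copies of $\widetilde z_b$. Make this choice using those latent vectors alone. Write $\widetilde G_bO_b=(G_b,\Gamma_b)$, where $G_b$ has $p_b$ columns.

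Let $W$ consist of the shared coins, the estimator's coins, all public latent vectors, and the matrices $\Gamma_b$. It determines the public data. By rotation invariance, $W$, $\theta$ and the standard Gaussian matrices $G=(G_b)$ are mutually independent. Given them, a private feature vector has the law of
$$x=\sqrt\lambda\,\xi+e+\sum_ba_bG_bz_b,\qquad z_b\sim\mathcal N(0,I/p_b),\qquad a_b^2=\frac{p_b\mu_b}k.\tag{B.5}$$
Here $e$ is an independent centered Gaussian vector whose covariance is determined by $W$.

#### B.3.2 The likelihood of a transcript

Fix $W$, and let $T_j$ denote the messages of round $j$. Let $\nu$ be the law of the transcript when every user holds $(0,0)$. Under $\nu$, write $\nu_{j,i}$ for the law of user $i$'s message in round $j$, given the past.

Let $\ell_i^j(x,y)$ be the density of the first $j$ rounds with respect to $\nu$ when user $i$ alone switches to $(x,y)$. It is the product of the likelihood ratios of that user's messages. Privacy gives $e^{-\epsilon}\le\ell_i^j\le e^\epsilon$.

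Let $\bar\ell_i^j=\mathbb E_{x,y}\ell_i^j(x,y)$ and $\bar\ell_i^0=1$. Given $(W,G,\theta)$, the first $j$ rounds have density $\prod_i\bar\ell_i^j$. Given also the past, the messages of round $j$ are therefore independent, with densities $\bar\ell_i^j/\bar\ell_i^{j-1}$.

For a fixed past, define
$$F_j(x,y)=\frac{\big(\ell_i^j(x,y)-1\big)_{i\le N}}{2\sqrt n}\in\bigoplus_iL^2(\nu_{j,i}),\qquad\Phi_j=\mathbb E_{x,y}F_j(x,y).$$
Then $\|F_j\|\le1$, since $e^\epsilon-1\le2\epsilon$. The function $F_1$ is determined by $W$, and $F_2$ by $(W,T_1)$.

**Lemma B.2** (Information bounds).

1. Let $\partial$ be a directional derivative in $(\theta,G)$. Given $(W,G,\theta)$ and the past, the corresponding score of round $j$ has second moment at most $30n\|\partial\Phi_j\|^2$.
2. Let $T_1'$ be generated with one block $G_b$ replaced by an independent copy $G_b'$. Put $\Delta_b=11n\|\Phi_1(G_b)-\Phi_1(G_b')\|^2$. Let $\mathcal B$ be a set of transcripts that may depend on $(W,G,\theta)$ and on independent auxiliary variables. For all $s>0$,
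$$\mathbb P(T_1\in\mathcal B)\le\mathbb P(\Delta_b>s)+\sqrt{e^s\,\mathbb P(T_1'\in\mathcal B)}.$$

*Proof.* The score is a sum of independent centered terms. The $i$-th has variance at most
$$\int\frac{(\partial\bar\ell_i^j)^2}{\bar\ell_i^j\,\bar\ell_i^{j-1}}\,d\nu_{j,i}\le e^2\int(\partial\bar\ell_i^j)^2\,d\nu_{j,i}.$$
Summing proves part 1, since $4e^2<30$.

Given all parameters, including $G_b'$, the likelihood ratio of $T_1$ to $T_1'$ has second moment
$$\prod_i\Big(1+\int\frac{(\bar\ell_i^1(G_b)-\bar\ell_i^1(G_b'))^2}{\bar\ell_i^1(G_b')}\,d\nu_{1,i}\Big)\le e^{\Delta_b},$$
since $4e<11$. Apply Cauchy–Schwarz on $\{\Delta_b\le s\}$. ∎

#### B.3.3 Reduction to an averaged gradient

Call a map from $\mathbb R^k$ to a Hilbert space *admissible* if it is smooth, its derivatives are bounded, and its norm is at most $1$. An average of translates of an admissible map is admissible.

For any measurable $h$ with $\|h\|\le1$, Bessel's inequality for Hermite polynomials gives
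$$\big\|\nabla_v^j\,\mathbb Eh(v+s\xi)\big\|_F^2\le j!\,s^{-2j}.\tag{B.6}$$

Define
$$f_j(v)=\mathbb E\big[\omega F_j(v+\sqrt\lambda\,\xi+e,\ \omega)\big],\qquad A_j=\mathbb E_z\nabla f_j\Big(\sum_ba_bG_bz_b\Big).$$
Each $f_j$ is admissible, and $\|\nabla f_j\|_F^2\le1/\lambda$ by (B.6). The operators $A_1,A_2$ have domain $\mathbb R^k$ and are functions of $(W,G,T_1)$ alone. Similarly, $\Phi_1=\mathbb E_z\phi(\sum_ba_bG_bz_b)$ for an admissible $\phi$ determined by $(W,\theta)$.

**Lemma B.3** (Reduction). Let $R\le2$, and suppose Assumption 2.1 holds on $\mathcal G$. Suppose that
$$n\lambda^2\big(1+\mathbb E\|A_1\|_F^2\big)\le C'k^2.\tag{B.7}$$
If $R=2$, suppose also that
$$\mathbb P\big(n\lambda^2\|A_2\|_*^2\le C'k^3\big)\ge3/4.\tag{B.8}$$
Then the protocol has worst-case risk at least $c'\lambda$, where $c'>0$ depends only on $C'$.

*Proof.* We may assume that the worst-case risk is finite. We first show that
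$$\|\nabla_\theta\Phi_j-\sqrt\lambda A_j\|_F^2\le2\lambda.\tag{B.9}$$
Put $g(x,s)=\mathbb E_\omega[\omega F_j(x,s+\omega)]$. Differentiating Gaussian densities gives
$$\nabla_\theta\Phi_j=\mathbb E[g(x,\langle\theta,\xi\rangle)\otimes\xi],\qquad\sqrt\lambda A_j=\mathbb E[g(x,0)\otimes\xi].$$
Also $\partial_sg=\mathbb E_\omega[(\omega^2-1)F_j(x,s+\omega)]$ has norm at most $\sqrt2$. Bessel's inequality bounds the left side of (B.9) by $2\mathbb E_\xi\langle\theta,\xi\rangle^2\le2\lambda$.

Take $R=2$. For $R=1$, omit everything below that involves the second round. Let $\mathcal E$ be the intersection of $\mathcal G$ with the event in (B.8), so that $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E$, let $\Pi$ project onto the orthogonal complement of all columns of the $\widetilde G_b$ and the top $k/4$ right singular vectors of $A_2$. Outside $\mathcal E$, let $\Pi=0$. Then $\Pi$ is a function of $(W,G,T_1)$, and
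$$\mathbb E\operatorname{tr}\Pi\ge k/4,\qquad\|A_2\Pi\|_F^2\le\mathbf 1_{\mathcal E}\sum_{i>k/4}\sigma_i(A_2)^2\le\mathbf 1_{\mathcal E}\,\frac{4\|A_2\|_*^2}k.$$

Let $\mathbf s=\mathbf s_0+\mathbf s_1+\mathbf s_2$ be the sum of the $\theta$-scores of the prior and the two rounds. Lemma B.2 and (B.9) give
$$\mathbb E\|\mathbf s_1\|^2\le60n\lambda\big(\mathbb E\|A_1\|_F^2+2\big),\qquad\mathbb E\|\Pi\mathbf s_2\|^2\le60n\lambda\big(\mathbb E\|A_2\Pi\|_F^2+2\big).$$
The second bound uses that $\Pi$ is determined before round two. Since $\mathbb E\|\mathbf s_0\|^2=\pi^2k^2/\lambda$, we obtain $\mathbb E\|\Pi\mathbf s\|^2\le C(1+C')k^2/\lambda$.

For fixed $(W,G,T_1,T_2)$, neither $\Pi$ nor $\widehat w$ varies with $\theta$. The prior vanishes on the boundary of its support, so integration by parts yields
$$\mathbb E\big\langle\Pi(\sqrt\lambda\,\widehat w-\theta),\mathbf s\big\rangle=\mathbb E\operatorname{tr}\Pi\ge k/4.$$
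By Cauchy–Schwarz, $\mathbb E\|\Pi(\sqrt\lambda\,\widehat w-\theta)\|^2\ge c'\lambda$.

Finally, (B.3) gives $\Pi\theta=\sqrt\lambda\,\Pi w^*$ and $H\succeq\lambda I$. The last expectation is therefore at most $\mathbb E[\mathbf 1_{\mathcal G}\|\widehat w-w^*\|_H^2]$, which is at most the worst-case risk. ∎

#### B.3.4 Three smoothing lemmas

In these lemmas, $h$ is a fixed admissible map, $a>0$, and $z\sim\mathcal N(0,I_p/p)$ is independent of the matrices. The proofs are in B.5.

The first lemma says that an unknown low-rank Gaussian component smooths a function much as full-rank noise does in (B.6).

**Lemma B.4.** Let $G\in\mathbb R^{k\times p}$ be standard Gaussian. For $j\in\{1,2\}$ and integers $1\le q\le p/16$,
$$\mathbb E_G\big\|\mathbb E_z\nabla^jh(aGz)\big\|_F^{2q}\le(C/a^{2j})^q.$$

The second says that a strong block hides a weaker one.

**Lemma B.5.** For independent blocks as in (B.5), with $p_0\ge16$,
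$$\mathbb E\big\|\nabla_{G_1}\mathbb E_zh(a_0G_0z_0+a_1G_1z_1)\big\|_F^2\le\frac{Ca_1^4}{p_1a_0^4}.$$

The third replaces Lemma B.4 when the law of $G$ is a posterior.

**Lemma B.6.** Let $p\ge3$, and let $G\in\mathbb R^{k\times p}$ have density $\rho$. Assume that the ratio of $\rho$ to the standard Gaussian density is $C^1$, has bounded gradient, and lies between two positive constants. With $\mathcal I=\mathbb E\|\nabla\log\rho(G)\|_F^2$,
$$\mathbb E_G\big\|\mathbb E_z\nabla h(aGz)\big\|_*\le\frac2a\sqrt{\frac{\mathcal I}p}+\sqrt{\frac kp\,\mathbb E_{G,z}\|\nabla h(aGz)\|_F^2}.$$

#### B.3.5 Proof of Theorem 4.3

**Any number of rounds.** Use no blocks, any $k\le d$, and $\lambda=\bar\lambda_k$. The score of the full transcript is $\sum_i\nabla_\theta\log\bar\ell_i^R$. Bessel's inequality gives
$$\|\nabla_\theta\log\bar\ell_i^R\|=\big\|\mathbb E_{x,y}[(\ell_i^R-1)\,\omega\xi]\big\|/\bar\ell_i^R\le2e\epsilon.$$
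Each summand is a martingale over the rounds, and different users have conditionally independent increments. The summands are therefore orthogonal, and the score has second moment at most $30n$.

The integration by parts in Lemma B.3, with $\Pi=I$, now gives
$$\mathfrak R_R(M)\gtrsim\min\{\bar\lambda_k,\ k^2/n\}.\tag{B.10}$$
Taking $k=\lceil k_*\rceil$ settles $R\ge3$. It also settles $R=1$ with $m>k_*$, and $R=2$ with $m^2>k_*$.

In the remaining cases, set $\gamma=6^{-r}/28$ and $\lambda=\gamma k^{-r}$. We will have $\mu_b\le\gamma p_b^{-r}$, so (B.4) gives $\lambda_i(H)\le i^{-r}$ on $\mathcal G$. We will also have $k\lesssim k_*$, so $k\le d$ for large $n$.

**One round, $m\le k_*$.** Here $k_1^{2r+1}=nm^{r-1}$ and $m\le k_1$. Use one block, with
$$p_0=16m,\qquad\mu_0=\gamma p_0^{-r},\qquad k=128\lceil k_1\rceil.$$
Lemma B.4 gives $\mathbb E\|A_1\|_F^2\lesssim a_0^{-2}\asymp km^{r-1}$. Since $n\lambda^2m^{r-1}\asymp k$, condition (B.7) holds. Lemma B.3 gives risk at least $ck_1^{-r}$.

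**Two rounds, $m^2\le k_*$.** Define
$$\bar p=k_*\,(m^2/k_*)^{\frac{(r-1)(2r+1)}{(4r-1)(r+1)}}.$$
Substitution in (4.1) shows that
$$\bar p^{\,2r}k_2=nm^{2r-2},\qquad k_2^{2r+1}=n\bar p^{\,r-1},\qquad m\le\bar p\le k_2.\tag{B.11}$$
Eliminating $n$ gives $k_2^{2r}\le\bar p^{\,3r-1}$.

Let $q_0=\lceil2r^2\rceil$, and use three blocks with
$$p_0=16q_0m,\qquad p_1=p_2=p=16q_0\lceil\bar p\rceil,\qquad k=384q_0\lceil k_2\rceil,$$
$$\mu_0=\gamma p_0^{-r},\qquad\mu_1=\gamma p^{-r},\qquad\mu_2=\mu_1/p.$$
Block 0 hides block 1 during the first round. Block 1 masks the signal during the second. Block 2 controls the remainder term in Lemma B.6.

The width conditions hold, and (B.11) gives
$$\frac{na_1^4}{a_0^4}\asymp kp^2,\qquad\frac{n\lambda^2}{a_1^2}\asymp k^2,\qquad k^2\lesssim p^{3-1/r}.\tag{B.12}$$
Also $a_2^2=a_1^2/p$ and $a_2\le a_1\le a_0\le1$. Lemma B.4, applied to $G_0$ given everything else, gives $\mathbb E\|A_1\|_F^2\lesssim a_0^{-2}\le a_1^{-2}$. Thus (B.7) holds.

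By Markov's inequality and (B.12), condition (B.8) will follow from
$$\mathbb E\|A_2\|_*\lesssim\sqrt k/a_1.\tag{B.13}$$

*Step 1: The posterior of block 1.* Condition on $U=(W,\theta,G_0,G_2,T_1)$. The density $\rho$ of $G_1$ is proportional to $e^{-\|G_1\|_F^2/2}\prod_i\bar\ell_i^1$. Each $\bar\ell_i^1$ lies in $[e^{-1},e]$ and has a bounded continuous gradient, by Gaussian smoothing. So $\rho$ meets the assumptions of Lemma B.6.

Lemmas B.2 and B.5, with (B.12), bound its Fisher information on average:
$$\mathbb E\,\mathcal I\le2kp+60n\,\mathbb E\|\nabla_{G_1}\Phi_1\|_F^2\lesssim kp+\frac{na_1^4}{pa_0^4}\lesssim kp.$$

The admissible map
$$h_U(v)=\mathbb E_{z_0,z_2}f_2(v+a_0G_0z_0+a_2G_2z_2)$$
is determined by $U$, and $A_2=\mathbb E_{z_1}\nabla h_U(a_1G_1z_1)$. Lemma B.6 and Jensen's inequality yield
$$\mathbb E\|A_2\|_*\lesssim\frac{\sqrt k}{a_1}+\sqrt{\frac kp\,\mathbb EX},\qquad X=\|\nabla h_U(a_1G_1z_1)\|_F^2.\tag{B.14}$$
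Since $pa_2^2=a_1^2$, it remains to prove $\mathbb EX\lesssim a_2^{-2}$.

*Step 2: The first round's information about block 2.* Gaussian integration by parts in $z_2$ gives
$$\nabla_{G_2}\Phi_1=\frac{a_2^2}p\,\Big(\mathbb E_z\nabla^2\phi\big(\textstyle\sum_ba_bG_bz_b\big)\Big)G_2.$$
Apply Lemma B.4 to $G_0$ with $j=2$ and $q=q_0$, conditionally on everything else. Since $\mathbb E\|G_2\|^{2q_0}\lesssim k^{q_0}$,
$$\mathbb E\|\nabla_{G_2}\Phi_1\|_F^{2q_0}\lesssim\Big(\frac{ka_2^4}{p^2a_0^4}\Big)^{q_0}.$$

We now use the Maurey–Pisier interpolation (Pisier, 1986). Along $G_2(t)=G_2\sin t+G_2'\cos t$, the position and velocity are independent standard Gaussian matrices. Integrate the derivative of $\Phi_1$ over $[0,\pi/2]$. Jensen's inequality and the equivalence of Gaussian moments in a Hilbert space give
$$\mathbb E\|\Phi_1(G_2)-\Phi_1(G_2')\|^{2q_0}\lesssim\mathbb E\|\nabla_{G_2}\Phi_1\|_F^{2q_0}.$$
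By (B.12), $\mathbb E\Delta_2^{q_0}\lesssim(k^2/p^2)^{q_0}$. With $q=p/16$, Markov's inequality gives
$$\mathbb P(\Delta_2>q/2)\lesssim(k^2/p^3)^{q_0}\lesssim p^{-q_0/r}\le p^{-2r}.\tag{B.15}$$

*Step 3: Block 2 still smooths the second round.* Let $X'$ be $X$ with $T_1$ replaced by the transcript $T_1'$ generated using $G_2'$. Given $(W,\theta,G_0,G_1,z_1,T_1')$, the matrix $G_2$ is standard Gaussian. Moreover, $X'=\|\mathbb E_{z_2}\nabla h(a_2G_2z_2)\|_F^2$ for an admissible $h$ that is fixed by this conditioning.

Lemma B.4 with $q=p/16$ gives $\mathbb P(X'>C/a_2^2)\le e^{-q}$ for a suitable $C$. Part 2 of Lemma B.2, with $s=q/2$, and (B.15) then give
$$\mathbb P(X>C/a_2^2)\lesssim p^{-2r}+e^{-q/4}\lesssim p^{-2r}\lesssim\lambda.$$
The last inequality uses $k\lesssim p^2$.

Since $X\le1/\lambda$ always, $\mathbb EX\lesssim a_2^{-2}+1\lesssim a_2^{-2}$. This proves (B.13). Lemma B.3 now gives risk at least $c\lambda\asymp k_2^{-r}$. ∎

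#### B.3.6 Proof of Theorem 4.4

The bound $n^{-1}$ is (B.10) with $k=1$. For the other two bounds, take
$$M=0,\qquad k=128,\qquad p_0=16,\qquad\mu_0=\gamma:=e^{-128}/19.$$
With at most two blocks and $\lambda,\mu_b\le\gamma$, inequality (B.4) implies Assumption 2.1. Lemma B.4 gives $\mathbb E\|A_1\|_F^2\lesssim1$. For one round, use block 0 alone and apply Lemma B.3 with $\lambda=\gamma n^{-1/2}$.

For two rounds, take $\lambda=\gamma n^{-3/4}$, so (B.7) holds. Add a block with $p_1=16$ and $\mu_1=\gamma'n^{-1/2}$. The Gaussian Poincaré inequality and Lemma B.5 give
$$\mathbb E\Delta_1\le22n\,\mathbb E\|\nabla_{G_1}\Phi_1\|_F^2\le C(\gamma'/\gamma)^2.$$
Choose the constant $\gamma'\le\gamma$ so that this is at most $1/8$.

When $T_1$ is replaced by the transcript generated using $G_1'$, Lemma B.4 gives $\|A_2\|_F^2\le C/a_1^2$ except with probability $1/(64e)$. By Lemma B.2 with $s=1$, the same bound holds for the true transcript except with probability $1/4$.

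Since $k$ is constant and $n\lambda^2/a_1^2\asymp1$, condition (B.8) holds. Lemma B.3 completes the proof. ∎

### B.4 PROOFS OF THE COROLLARIES

The lower bounds are Theorems 4.3 and 4.4. For the upper bounds, we choose the levels in Theorem 4.2. When $R>3$, we use only three rounds.

*Proof of Corollary 4.5.* Here $\mathsf d(t)\asymp t^{-1/r}$. Replace $n$ by $n'=n/(C\Lambda)$, and $m$ by $m'=\max\{1,M/(C\Lambda)\}$. Compute $k_*,k_1,k_2,\bar p$ from these values, which changes them by logarithmic factors only.

Condition (a) holds for every $t_0\in[(m')^{-r},1]$. Conditions (b) and (c) follow from
$$n't_j^2\ge\lambda^{-1/r}t_{j-1}^{2-2/r}\quad(j<R),\qquad n'\lambda^2\ge\lambda^{-1/r}t_{R-1}^{1-1/r}.\tag{B.16}$$

- For $R=1$, cap $m'$ at $k_*$. Take $t_0=(m')^{-r}$ and $\lambda=k_1^{-r}$. Then (B.16) holds with equality.
- For $R=2$, cap $m'$ at $\sqrt{k_*}$. Take $t_0=(m')^{-r}$, $t_1=\bar p^{\,-r}$ and $\lambda=k_2^{-r}$. Then (B.11) gives both (B.16) and the ordering of the levels.
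- For $R=3$, take $t_0=1$, $t_1=k_*^{-(r+1)/2}$ and $t_2=\lambda=k_*^{-r}$. The first and last conditions are equalities. The middle one reduces to $(r+1)(2r-1)\ge2r^2$, which holds for $r\ge1$.

The explicit formulas follow by expanding (4.1). ∎

*Proof of Corollary 4.6.* For $1/n\le t\le1$, we have $\mathsf d(t)\lesssim\log n$. With $n'=n/(C\log^6n)$, it therefore suffices that $n't_j^2\ge t_{j-1}^2$ for $j<R$ and $n'\lambda^2\ge t_{R-1}$. Take $t_j=(n')^{-j/2}$ for $j<R$, and $\lambda=(n')^{-(R+1)/4}$. ∎

### B.5 PROOFS OF ADDITIONAL LEMMAS

*Proof of Lemma B.1.* Write $H=H'+H''$, where $H'$ keeps the eigenvalues greater than $t_j$. Then $\operatorname{rank}H'\le\mathsf d(t_j)$ and $\operatorname{tr}H''\le\mathsf v(t_j)$.

For large $C_0$, Bernstein's inequality over the rows of $S$ gives $\operatorname{tr}(SH''S^\top)\le2\operatorname{tr}H''$ and $\operatorname{tr}K\le2\operatorname{tr}H$ with high probability. By Weyl's inequality,
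$$\operatorname{tr}\big(K(K+t_j)^{-1}\big)\le\operatorname{rank}H'+\operatorname{tr}(SH''S^\top)/t_j\le3\mathsf d(t_j).$$

Next, let $B=H^{1/2}S^\top SH^{1/2}$. Apply (F1) to $(H+\lambda)^{-1/2}H^{1/2}g$ with $g$ standard Gaussian. Its covariance has trace at most $\mathsf d(\lambda)$, so $B+\lambda\succeq(H+\lambda)/2$ with high probability. Hence
$$\min_a\big\{\|S^\top a-w^*\|_H^2+\lambda\|a\|^2\big\}=\lambda\,w^{*\top}H^{1/2}(B+\lambda)^{-1}H^{1/2}w^*\le2\lambda.\qquad∎$$

*Proof of Lemma B.4.* Let $Z=(z^1,\dots,z^{2q})$ consist of independent copies of $z$, and let $\sigma$ be its least singular value. The moment in question equals
$$\mathbb E_Z\mathbb E_G\prod_{l=1}^q\big\langle\nabla^jh(aGz^{2l-1}),\nabla^jh(aGz^{2l})\big\rangle.$$
Given $Z$, the rows of $GZ$ are independent Gaussians with covariance $Z^\top Z\succeq\sigma^2I$. So $GZ$ has the law of $Y+\sigma\Xi$, where $\Xi$ is standard Gaussian and independent of $Y$.

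Given $Y$, the $2q$ columns are independent. By multilinearity, each derivative in the product can be replaced by its average over the corresponding column of $\Xi$. By (B.6), the inner expectation is then at most $(j!)^q(a\sigma)^{-2jq}$ in absolute value.

We use the following bound of Chen & Dongarra (2005); see Halko et al. (2011, Proposition A.3). For a $p\times l$ matrix with independent $\mathcal N(0,1/p)$ entries and $p\ge l\ge2$,
$$\mathbb P(\sigma\le s)\le\Big(\frac{e\,p\,s}{p-l+1}\Big)^{p-l+1}.$$
For $l=2q\le p/8$ and $s\le1/(2e)$, this is at most $(2es)^{p/2}$. Integrating the tail gives
$$\mathbb E\sigma^{-4q}\le2(2e)^{4q}.\tag{B.17}$$
This proves the case $j=2$. The case $j=1$ follows from (B.17) by Jensen's inequality. ∎

*Proof of Lemma B.5.* Take independent copies $z_0',z_1'$. Put $Z_b=(z_b,z_b')$ and $(v,v')=a_0G_0Z_0+a_1G_1Z_1$. The quantity to be bounded is
$$a_1^2\,\mathbb E\big[\langle z_1,z_1'\rangle\,\langle\nabla h(v),\nabla h(v')\rangle\big].$$
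Given $Z_0,Z_1$, the rows of $(v,v')$ are independent Gaussians with covariance $a_0^2Z_0^\top Z_0+a_1^2Z_1^\top Z_1$.

For $t\in[-1,1]$, let $\kappa(t)$ be the value of $\mathbb E\langle\nabla h(v),\nabla h(v')\rangle$ when the off-diagonal entries of $Z_1^\top Z_1$ are multiplied by $t$. By the symmetry $z_1'\mapsto-z_1'$, our quantity equals
$$\tfrac12a_1^2\,\mathbb E\big[\langle z_1,z_1'\rangle\,(\kappa(1)-\kappa(-1))\big].$$
Differentiating a Gaussian expectation in its covariance gives
$$\kappa'(t)=a_1^2\langle z_1,z_1'\rangle\,\mathbb E\langle\nabla^2h(v),\nabla^2h(v')\rangle.$$

For every $t$, the row covariance dominates $a_0^2\sigma^2I$, where $\sigma$ is the least singular value of $Z_0$. The decomposition in the preceding proof bounds the last expectation by $2(a_0\sigma)^{-4}$ in absolute value. Now use $\mathbb E\langle z_1,z_1'\rangle^2=1/p_1$, the independence of $Z_0$ and $Z_1$, and (B.17) with $q=1$. ∎

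*Proof of Lemma B.6.* Let $\varrho$ have the law of $\|z\|$, and let $o_1,\dots,o_p$ be an independent uniformly random orthonormal basis. Each $\varrho o_i$ has the law of $z$. With $g_i=Go_i$ and $D_i=\nabla h(a\varrho g_i)$,
$$\mathbb E_z\nabla h(aGz)=\mathbb E_{\varrho,o}\,\frac1p\sum_iD_i.$$
By convexity of the nuclear norm, we may bound the average of the $D_i$ for fixed $(\varrho,o)$ and then integrate. Put $\bar D_i=\mathbb E[D_i\mid g_1,\dots,g_{i-1}]$.

Integration by parts in $g_i$, with the other columns fixed, gives
$$\bar D_i=-\frac1{a\varrho}\,\mathbb E\big[h(a\varrho g_i)\otimes\big(\nabla\log\rho(G)\,o_i\big)\ \big|\ g_1,\dots,g_{i-1}\big].$$
The integrand has rank at most one, so its nuclear norm is at most $\|\nabla\log\rho(G)\,o_i\|$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1p\sum_i\bar D_i\Big\|_*\le\frac1{a\varrho}\sqrt{\frac{\mathcal I}p}.$$

The operators $D_i-\bar D_i$ are martingale differences, so they are orthogonal in mean square. Any operator with domain $\mathbb R^k$ satisfies $\|A\|_*\le\sqrt k\|A\|_F$. Therefore
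$$\mathbb E\Big\|\frac1p\sum_i(D_i-\bar D_i)\Big\|_*\le\sqrt{\frac k{p^2}\sum_i\mathbb E\|D_i\|_F^2}.$$

Add the two bounds and average over $(\varrho,o)$. Jensen's inequality and $\mathbb E\varrho^{-1}\le\sqrt{p/(p-2)}\le2$ give the claim. ∎
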